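\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Sa}{\mathsf{S}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\spa}{\operatorname{sp}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\clip}{\operatorname{clip}}

\title{Tight Certification for Randomized Smoothing\\ under Every Symmetric Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing certifies a classifier from a few statistics of its output under Gaussian noise. The certified region can be much smaller than the region on which the smoothed prediction is actually constant. Mohapatra et al.\ showed that exact derivatives of all orders close this gap, and asked which local information is best for a given threat model.

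We answer this question and determine the cost of a \emph{tight} certificate, one that finds the worst class probability over the threat model to a fixed accuracy. The following hold up to factors that depend only on the accuracy and on the Euclidean radius of the threat model in units of the noise. 1) For every convex threat model, tight certification is equivalent to estimating the dual norm of a gradient. 2) For every norm invariant under permutations and sign changes, the optimal number of queries is $\kappa/\log\kappa$. Here $\kappa^{-1/2}$ is the $\ell_\infty$ scale at which the dual norm varies on the Euclidean sphere. The ambient dimension $d$ plays no other role. 3) We also find the optimal number of independent noise samples for every such norm.

In particular, tight $\ell_p$ certification takes $\Theta(1)$ queries for $p\le2$ and $\Theta(d/\log d)$ queries for $p>2$. One batch of $O(d/\log d)$ queries is tight for all symmetric norms simultaneously.
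\end{abstract}

\section{Introduction}

A small change to the input of a neural network can change its prediction. A robustness certificate rules this out for all perturbations in a prescribed set, the \emph{threat model}. Randomized smoothing \cite{lecuyer,cohen} gives such certificates with only black-box access to the network. It averages the network's output over Gaussian noise and derives a safe radius from the resulting class probability.

This radius is optimal for the worst classifier with the given class probability. It can be far from optimal for the classifier at hand, especially when the threat model is not a Euclidean ball. Mohapatra et al.\ \cite{mohapatra} proposed to use derivatives of the smoothed classifier as well. They proved that exact derivatives of all orders determine the safety region, and they built a first-order certificate from estimates of gradient norms.

Their work leaves two questions. The first is to find, for any given threat model, the best local information to use. The second concerns $\ell_\infty$ perturbations. There their estimator needs a number of samples linear in the dimension $d$, and they suggest looking for a better one. Behind both is the problem of how many evaluations of the network it takes to certify all the robustness that the smoothed classifier has.

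We solve this problem for every symmetric norm, with matching upper and lower bounds and no assumption on the base classifier. Our contributions are as follows.
\begin{enumerate}
\item For every convex threat model, we reduce tight certification to estimating the dual norm of a gradient, and conversely (Theorem~\ref{thm:red}). The gradients are taken at randomly displaced points. No derivative of higher order is needed.
\item For every symmetric norm, we express the optimal number of queries through one geometric parameter (Theorem~\ref{thm:main}). The upper bound is non-adaptive, and the lower bound holds against all adaptive algorithms.
\item We do the same for certifiers that see only independent noise samples, as in \cite{cohen,mohapatra} (Theorem~\ref{thm:iid}).
\item We show that $\Theta(d/\log d)$ queries are necessary and sufficient to estimate the $\ell_1$ norm of the gradient (Corollary~\ref{cor:l1}). With fewer queries, a sound certifier can be confined to essentially the zeroth-order $\ell_\infty$ radius even when the true radius is larger by any constant factor (Corollary~\ref{cor:radius}).
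\end{enumerate}

\begin{table}[h]
\centering
\caption{Number of classifier evaluations, for fixed $p$, accuracy and Euclidean radius.}
\label{tbl}
\begin{tabular}{l|ccc}
\toprule
Threat model & First order \cite{mohapatra} (not tight) & Tight, independent samples & Tight, chosen queries\\
\midrule
$\ell_p$, $1\le p<2$ & $O(\sqrt d)$ for $p=1$ & $\Theta(\log d)$ & $\Theta(1)$\\
$\ell_2$ & $O(\sqrt d)$ & $\Theta(d)$ & $\Theta(1)$\\
$\ell_p$, $2<p\le\infty$ & $O(d)$ for $p=\infty$ & $\Theta(d)$ & $\Theta(d/\log d)$\\
$m$ pixels (convex hull) & -- & $\Theta(m\log(ed/m))$ & $\Theta(m/\log m)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Related Works}

\subsection{Related Works}

\textbf{Randomized Smoothing.} Cohen et al.\ \cite{cohen} found the best certificate that uses only class probabilities. Levine et al.\ \cite{levine} obtained the first-order $\ell_2$ certificate of \cite{mohapatra} independently. They also gave a certificate from antipodal pairs of queries, whose cost does not depend on $d$. These certificates are optimal given the statistics they measure, but need not be close to the true radius. Li et al.\ \cite{dsrs} and Ettedgui et al.\ \cite{ettedgui} use additional noise distributions and show that tight certificates are possible in principle. In \cite{dsrs} this requires a distribution supported exactly on the decision region.

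\textbf{Impossibility Results.} For $p>2$, certificates based on class probabilities lose a factor $d^{1/2-1/p}$ \cite{yang,blum,kumar}. These results restrict the information available to the certifier. Our query lower bounds restrict only the number of queries.

\textbf{Techniques.} De, Mossel and Neeman \cite{dmn19,dmn21} showed that gradients of a smoothed function at random points span its relevant directions, and that one can project onto these directions implicitly; see also \cite{dkktz}. Proposition~\ref{prop:low} and Lemma~\ref{lem:proj} adapt these ideas, and the Euclidean case of our upper bound is a short step from them. Dimension-free estimation of the Euclidean norm of the gradient goes back to Matulef et al.\ \cite{mors}.

Logarithmic gains for non-smooth functionals, and lower bounds from priors with matching moments, appear in \cite{lns,cailow}. The rate $n/\log n$ is familiar from symmetric properties of distributions \cite{vv}. Our estimator uses the hashing of CountSketch \cite{ccf} and a decomposition into cosines, which also appears in data sketching \cite{wang}. B{\l}asiok et al.\ \cite{bbcky} classify symmetric norms by their streaming complexity, where the model and the governing parameter are different.

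\subsection{Preliminaries and Notations}

We translate and rescale so that the input is $0$ and the noise is $\gamma=\mathcal N(0,I_d)$. A \emph{classifier} is a measurable function $f:\rr^d\to[0,1]$. A query at $y$ returns an independent bit with mean $f(y)$, which tells whether the network outputs the class being certified. We call $f$ \emph{hard-label} if it takes values in $\{0,1\}$. The smoothed classifier is $g(\delta)=g_f(\delta)=\E_{y\sim\gamma}f(\delta+y)$.

We write $\|\cdot\|$ for the Euclidean norm, $B_p$ for the unit $\ell_p$ ball, and $\Phi$ for the standard normal distribution function. A \emph{threat model} is a nonempty compact convex set $K\subset rB_2$. Its support function is $h_K(w)=\max_{\delta\in K}\ip w\delta$, which is the dual norm when $K$ is the unit ball of a norm. We call $K$ \emph{symmetric} if it is invariant under signed permutations of the coordinates. Throughout,
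\[
r\ge1,\qquad 0<\eps\le\tfrac1{40},\qquad \Gamma=e^{r^2}/\eps .
\]
The letter $C$ denotes absolute constants, which may change from line to line. Logarithms are natural.

Bounded $r$ is the regime in which smoothing is used. The Monte Carlo certificate of \cite{cohen} needs $e^{\Omega(r^2)}$ samples to reach radius $r$. With $10^5$ samples and failure probability $10^{-3}$ it never reaches $r=4$.

\section{A General Framework for Tight Certification}
\label{sec:frame}

The prediction is safe on $K$ if
\[
v_K(f)=\min_{\delta\in K}g(\delta)
\]
exceeds $1/2$. An \emph{$\eps$-tight certifier} is a randomized algorithm that, for every $f$, outputs $\hat v$ with $|\hat v-v_K(f)|\le\eps$ with probability at least $2/3$. The median of $O(\log(1/\alpha))$ runs has failure probability $\alpha$. Declaring $K$ safe when $\hat v>1/2+\eps$ is then sound, and succeeds whenever $v_K(f)>1/2+2\eps$. We study three quantities.
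\begin{itemize}
\item $\Q(K,\eps)$ is the least number of queries, possibly adaptive, used by an $\eps$-tight certifier.
\item $\Sa(K,\eps)$ is the same when the query points must be independent samples from $\gamma$.
\item $\G(K,\eps)$ is the least number of queries needed to estimate $h_K(\nabla g(0))$ within $\eps$, with probability at least $2/3$ for every $f$.
\end{itemize}

\textbf{Several Classes.} To compare two classes directly, let $f$ be $1$ on the first, $0$ on the second and $1/2$ elsewhere. Then $g>1/2$ exactly where the first class is more likely. So the framework also covers the plurality rule.

All proofs are in the appendix.

\subsection{Regularity Properties of Smoothed Classifiers}

We split the noise into two halves and fix one of them. For $z\in\rr^d$ let
\[
f_z(y)=f\big((z+y)/\sqrt2\big),\qquad w(z)=\nabla g_{f_z}(0).
\]

\begin{Proposition}\label{prop:low}
Draw $z_1,\dots,z_T$ independently from $\gamma$, and let $W$ be the $T\times d$ matrix with rows $w(z_t)^\top/\sqrt T$. Then $\|W\|_F\le1/2$. With probability at least $15/16$, all $\delta,\delta'\in2rB_2$ satisfy
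\[
|g(\delta)-g(\delta')|\le\sqrt2\,e^{4r^2}\big(\|W(\delta-\delta')\|+4rT^{-1/4}\big).
\]
\end{Proposition}

\subsection{Tight Certification Using First-Order Information}

By Proposition~\ref{prop:low}, the threat model matters only through its image $WK\subset\rr^T$. We cannot afford to learn $W$. However, the support function of $WK$ at $e$ is $h_K(W^\top e)$, and $W^\top e$ is the smoothed gradient of a classifier that we can query.

\begin{Theorem}[First-Order Information Suffices]\label{thm:red}
Let $K$ be any threat model and let $\eta=\eps e^{-4r^2}/100$. Then
\[
\Q(K,\eps)\le2^{\Gamma^C}\big(1+\G(K,\eta)\big)
\qquad\text{and}\qquad
\G(K,\eps)\le\Q\big(K,(\eps/2r)^{3/2}\big).
\]
If $h_K(\nabla g(0))$ can be estimated within $\eta$ by $n$ non-adaptive queries, then $\Gamma^C(1+n)$ non-adaptive queries give an $\eps$-tight certifier.
\end{Theorem}

\textbf{Discussion.} Dual norms of gradients are the best local information in the following sense. They give a tight certificate at an overhead independent of $d$ and $K$, and every tight certifier can be used to estimate them.

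\subsection{Optimal Certification for Symmetric Threat Models}

\begin{definition}
The \emph{resolution} $\kappa(K,\theta)$ is the least integer $k\ge2$ such that
\[
|h_K(u)-h_K(v)|\le\theta\quad\text{whenever }\|u\|=\|v\|=1\text{ and }\|u-v\|_\infty\le k^{-1/2}.
\]
The \emph{sparsity} $\spa(K,\theta)$ is the least integer $s\ge0$ such that every point of $K$ is within Euclidean distance $\theta$ of a vector with at most $s$ nonzero entries.
\end{definition}

Since $h_K$ is $r$-Lipschitz, we have $\kappa(K,\theta)\le\lceil r^2d/\theta^2\rceil$ for $\theta<1$. Our main result is the following.

\begin{Theorem}[Query Complexity]\label{thm:main}
For every dimension $d$ and every symmetric threat model $K$,
\[
\Gamma^{-C}\,\frac{\kappa(K,10\eps)}{\log\kappa(K,10\eps)}\ \le\ \Q(K,\eps)\ \le\ \Gamma^{C}\,\frac{\kappa(K,\eps/4)}{\log\kappa(K,\eps/4)}.
\]
The lower bound holds even for hard-label classifiers.

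Moreover, for each $k\ge2$ there is one non-adaptive scheme of $\Gamma^Ck/\log k$ queries, each with marginal law $\gamma$, with the following property. With probability at least $2/3$, it gives $v_K(f)$ within $\eps$ simultaneously for all symmetric $K\subset rB_2$ with $\kappa(K,\eps/4)\le k$.
\end{Theorem}

Taking $k=\lceil16r^2d/\eps^2\rceil$, we see that $\Gamma^Cd/\log d$ queries serve all symmetric threat models at once. These queries differ from ordinary noise samples only in being correlated. The next theorem gives the cost without correlation.

\begin{Theorem}[Sample Complexity]\label{thm:iid}
Put $\Xi(s)=1+s\log(ed/s)$ and $\Xi(0)=1$. For every symmetric threat model $K$,
\[
\Gamma^{-C}\,\Xi\big(\spa(K,6\sqrt\eps)\big)\ \le\ \Sa(K,\eps)\ \le\ \Gamma^C\,\Xi\big(\spa(K,\eps/2)\big).
\]
The lower bound holds even for hard-label classifiers.
\end{Theorem}

\textbf{(I) $\ell_p$ Norms and Sparse Perturbations.} Let $K_p$ be the largest $\ell_p$ ball centered at $0$ inside $rB_2$. For $2\le m\le d$ let $K^{(m)}=rm^{-1/2}(B_\infty\cap mB_1)$. This is the convex hull of the perturbations that change $m$ pixels by at most $r/\sqrt m$ each.

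\begin{Corollary}\label{cor:table}
Fix $p$, $r$ and $\eps$. For $K_p$ and $K^{(m)}$, the quantities $\Sa$ and $\Q$ have the orders shown in the last two columns of Table~\ref{tbl}.
\end{Corollary}

\textbf{(II) Certified Radii.} Shrinking $K$ by a scalar does not increase its resolution. So Theorem~\ref{thm:main} handles all balls $tK$, $0\le t\le1$, together, and certifies every one on which $g>1/2+2\eps$.

The lower bound also has a form in terms of radii. For $p>2$, the true radius and the zeroth-order radius of \cite{cohen} are
\[
R_p(f)=\inf\{\|\delta\|_p:g(\delta)\le1/2\},\qquad R^0_p(f)=d^{1/p-1/2}\,\Phi^{-1}(g(0)).
\]
Call an algorithm with output $\hat R$ \emph{sound} if $\Pr[\hat R>R_p(f)]\le0.1$ for every hard-label $f$.

\begin{Corollary}\label{cor:radius}
For $2<p\le\infty$ and $L>1$ there is $c>0$ such that the following holds for all large $d$. For every sound algorithm with at most $c\,d/\log d$ queries, there is a hard-label $f$ with $0.8\le g(0)\le0.9$ such that
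\[
R_p(f)\ge L\,R_p^0(f)\qquad\text{and}\qquad\Pr\big[\hat R\le(1+1/L)R^0_p(f)\big]\ge0.8 .
\]
\end{Corollary}

\textbf{(III) Subspaces.} If $K$ lies in a subspace, averaging $f$ over Gaussian noise in the orthogonal complement gives a classifier on that subspace. Hence the results apply to the color-channel threat models of \cite{mohapatra}, with $d$ replaced by the dimension of the channel.

\section{Optimal Estimation of First-Order Information}
\label{sec:est}

Theorem~\ref{thm:main} rests on a description of what $k/\log k$ queries reveal about a gradient, up to signed permutations. They reveal its Euclidean norm and its entries to precision $k^{-1/2}$, apart from a small Euclidean error.

\begin{Theorem}\label{thm:profile}
Let $0<\theta\le1/2$ and $k\ge2$. There is a non-adaptive algorithm that makes $\theta^{-C}k/\log k$ queries, each with marginal law $\gamma$, and outputs $\hat w\in\rr^d$ with the following property. Let $w=\nabla g(0)$. With probability at least $2/3$ there is a signed permutation $\pi$ such that
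\begin{equation}\label{eq:good}
\big|\|\hat w\|-\|w\|\big|\le\theta,\qquad \hat w-\pi w\in\theta B_2+k^{-1/2}B_\infty .
\end{equation}
\end{Theorem}

The algorithm hashes the coordinates into buckets and estimates $\sum_i(1-\cos tw_i)$, after a small perturbation and a rescaling of $w$. With $n$ queries this is possible for frequencies $t$ up to order $\sqrt{n\log n}$, which is the source of the logarithm.

In the worst case the queries reveal nothing more, even for classifiers close to halfspaces.

\begin{Theorem}\label{thm:lower}
Let $0<\theta\le1/2$, $k\ge2$ and $b\in\rr$. Let $w^0,w^1$ be unit vectors with $\|w^0-w^1\|_\infty\le k^{-1/2}$. There are random hard-label classifiers $f^0,f^1$ such that:
\begin{enumerate}
\item[(a)] For $j=0,1$, with probability at least $0.98$ there is a signed permutation $\pi$ with
\[
\big|g_{f^j}(\delta)-\Phi(b-\ip{\pi w^j}\delta)\big|\le\theta\quad\text{for all }\delta\in rB_2 .
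\]
\item[(b)] For every adaptive algorithm with at most $(\theta e^{-r^2})^Ck/\log k$ queries, the laws of its outputs on $f^0$ and $f^1$ are within total variation distance $0.01$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor:l1}
For every sufficiently small fixed $\theta>0$, estimating $\|\nabla g(0)\|_1$ within $\theta\sqrt d$ takes $\Theta(d/\log d)$ queries.
\end{Corollary}

So the cost of the $\ell_1$ estimator of \cite{mohapatra} can be reduced by a factor of order $\log d$, and by no more.

\section{Conclusion and Future Work}

Tight certification of a Gaussian-smoothed classifier is a first-order estimation problem for every convex threat model. For symmetric norms its cost is $\kappa/\log\kappa$, which places a sharp transition at $p=2$. These results concern the robustness that the smoothed classifier already has within a bounded Euclidean distance. They do not remove the factor $d^{1/p-1/2}$ from $\ell_p$ radii.

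We have counted queries only. The exponent of $\Gamma$ is large, and the certifier searches nets of size exponential in a power of $\Gamma$, so a practical version needs further work. It also remains to find a geometric formula for $\G(K,\eps)$ without symmetry, for example for matrix norms, and to treat non-convex threat models.

\section*{Broader Impact}

This work is theoretical. A tight certificate distinguishes a model that is not robust from one whose robustness has only escaped the certifier. It does not say that the prediction is correct, and it gives no protection outside the threat model.

\appendix
\section*{Appendix}

\section{Mathematical Preliminaries}

\paragraph{Gaussian Shifts.} Let $L_\delta(y)=e^{\ip\delta y-\|\delta\|^2/2}$. Then $g(\delta)=\E_\gamma[fL_\delta]$ and $\E_\gamma L_\delta^2=e^{\|\delta\|^2}$. By Cauchy--Schwarz, any two classifiers satisfy
\begin{equation}\label{eq:stab}
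|g_f(\delta)-g_{f'}(\delta)|\le e^{\|\delta\|^2/2}\,(\E_\gamma|f-f'|)^{1/2}.
\end{equation}
The $j$-th derivative of $g$ at $\delta$ in a unit direction $u$ is $\E[(f(\delta+y)-\frac12)H_j(\ip uy)]$, where $j\ge1$ and $H_j$ is the monic Hermite polynomial. Its absolute value is at most $\sqrt{j!}/2$. In particular $\|\nabla g\|\le1/2$.

\paragraph{Hermite Expansion.} Write $f=\sum_jf^{=j}$ for the orthogonal decomposition in $L^2(\gamma)$ by degree. Then $f^{=1}(y)=\ip{\nabla g(0)}y$. For $|\rho|\le1$,
\[
U_\rho f(y):=\E_{\xi\sim\gamma}f(\rho y+\sqrt{1-\rho^2}\,\xi)=\sum_j\rho^jf^{=j}(y).
\]

\paragraph{Standard Estimates.}
\begin{itemize}
\item A subset of a ball of radius $R$ in $\rr^T$ contains a $\theta$-net of itself with at most $(1+2R/\theta)^T$ points.
\item Given $M$ functions of a random sample, each of variance at most $V\ge1$, the median of means estimates all their means within $\theta\le1$ from $O(V\theta^{-2}\log(2M))$ common samples, with probability $0.99$.
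\item Efron--Stein inequality \cite{blm}: if $Z$ is a function of independent variables and $Z_l$ does not depend on the $l$-th one, then $\operatorname{Var}Z\le\sum_l\E(Z-Z_l)^2$.
\item Negative association \cite{jdp}: if $(Y_i)$ is a uniformly random permutation of a list of real numbers and the functions $\phi_i\ge0$ are nondecreasing, then $\E\prod_i\phi_i(Y_i)\le\prod_i\E\phi_i(Y_i)$.
\end{itemize}

\paragraph{Sorted Vectors.} Let $u^*$ list the numbers $|u_i|$ in decreasing order, and let $N_u(s)=\#\{i:|u_i|>s\}$. The sets $\{i:u_i^*>s\}$ and $\{i:v_i^*>s\}$ are nested. Hence, for $\tau\ge0$ and with $\vee$ denoting the entrywise maximum,
\begin{equation}\label{eq:sort}
\int_\tau^\infty|N_u(s)-N_v(s)|\,2s\,ds=\sum_i\big|(u_i^*\vee\tau)^2-(v_i^*\vee\tau)^2\big|\ge\|u^*\vee\tau-v^*\vee\tau\|^2 .
\end{equation}

\paragraph{A Low-Pass Filter.} We fix an even real Schwartz function $\psi$ on $\rr$. Its Fourier transform $\hat\psi(t)=\int\psi(x)e^{-\mathrm itx}dx$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$.

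\begin{Lemma}[Hard Labels]\label{lem:hard}
Fix $d,r,n$ and $\theta>0$. Every classifier $F$ can be turned into a random hard-label classifier $f$ such that $\sup_{rB_2}|g_f-g_F|\le\theta$ with probability at least $0.99$. Any $n$ adaptive queries to $f$ can be simulated exactly with $n$ queries to $F$, by a procedure that does not depend on $F$. If $F$ is $1$-Lipschitz, the laws of $n$ labelled samples from $\gamma$ under $f$ and under $F$ are within total variation distance $0.01$.
\end{Lemma}
\begin{proof}
Partition $\rr^d$ into cubes of side $\omega$. Independently for each cube, query $F$ at a uniform point of the cube, and let $f$ equal the answer on the whole cube. The simulation does this when a cube is first visited.

Fix $\delta$. The bias $|\E g_f(\delta)-g_F(\delta)|$ is at most the $L^1$ distance between the density of $\mathcal N(\delta,I)$ and its cubewise average. The variance of $g_f(\delta)$ is at most the largest Gaussian mass of a cube. Both tend to $0$ with $\omega$, uniformly in $F$. As $g_f$ and $g_F$ are $\frac12$-Lipschitz, a union bound over a finite net of $rB_2$ gives the first claim.

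For the last claim, the $n$ samples fall in distinct cubes with probability tending to $1$. Their labels are then independent, with means within $\omega\sqrt d$ of the values of $F$.
\end{proof}

\section{Proofs for A General Framework for Tight Certification}

This appendix uses Theorems~\ref{thm:profile} and~\ref{thm:lower}. Their proofs in Appendix~\ref{app:est} do not depend on it.

\subsection{Regularity Properties of Smoothed Classifiers}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
We have $\|w(z)\|\le1/2$, so $\|W\|_F\le1/2$. Let $\bar f(z)=\E_yf_z(y)$. Then $\nabla\bar f(z)=w(z)$ and $g(\delta)=\E_z\bar f(z+\sqrt2\delta)$. Therefore
\[
\nabla g(\delta)=\sqrt2\,\E_z\big[w(z)L_{\sqrt2\delta}(z)\big].
\]
Put $M=\E\,w(z)w(z)^\top$. Cauchy--Schwarz gives $|\ip{\nabla g(\delta)}u|\le\sqrt2e^{\|\delta\|^2}(u^\top Mu)^{1/2}$ for all $u$.

Next, $\E\|W^\top W-M\|_F^2\le1/(16T)$. So with probability at least $15/16$ we have $\|W^\top W-M\|_F\le T^{-1/2}$, and then $(u^\top Mu)^{1/2}\le\|Wu\|+T^{-1/4}\|u\|$. Take $u=\delta-\delta'$ and integrate along the segment from $\delta'$ to $\delta$.
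\end{proof}

\begin{Lemma}\label{lem:proj}
Let $0<\rho<1$ and $w=\nabla g(0)$. Given $y\sim\gamma$, one can compute from $2\lceil\rho^{-6}\rceil$ non-adaptive queries a number $Y$ with $\E(Y-\ip wy)^2\le2\rho^4$.
\end{Lemma}
\begin{proof}
Estimate $(U_\rho f(y)-U_{-\rho}f(y))/(2\rho)$ by averaging $\lceil\rho^{-6}\rceil$ independent pairs of queries. The conditional variance is at most $\rho^4$. The conditional mean is $\sum_{j\text{ odd}}\rho^{j-1}f^{=j}(y)$, which is within $\rho^2$ of $\ip wy$ in $L^2(\gamma)$.
\end{proof}

\subsection{Tight Certification Using First-Order Information}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
We build the certifier from a weaker estimator than the theorem assumes. Let $K^+=K+\frac\eps2B_2$. Call a number $\hat h$ \emph{adequate} for a vector $w$ if
\begin{equation}\label{eq:adeq}
h_K(w)-\eta\ \le\ \hat h\ \le\ h_K(w)+\tfrac\eps2\|w\|+\eta\ =\ h_{K^+}(w)+\eta .
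\end{equation}
We assume only that the estimator returns a number adequate for $\nabla g(0)$ with probability at least $2/3$.

\emph{Step 1: candidates.} Take $T=\lceil(4r/\eta)^4\rceil$, and condition on points $z_t$ for which Proposition~\ref{prop:low} holds. For $\delta,\delta'\in2rB_2$ we then have
\begin{equation}\label{eq:close}
\|W(\delta-\delta')\|\le7\eta\quad\Longrightarrow\quad|g(\delta)-g(\delta')|\le\eps/8 .
\end{equation}
Let $\mathcal C$ be an $\eta$-net of the ball of radius $r^2/\eta$ in $\rr^T$, and let $\mathcal E$ be an $(\eta/2r)$-net of the unit ball of $\rr^T$. Both have at most $2^{\Gamma^C}$ points. Put $\delta_c=W^\top c$.

Let $P$ project onto the right singular vectors of $W$ with singular value at least $\eta/r$. For $\delta\in K$ we have $\|W(\delta-P\delta)\|\le\eta$, and $P\delta=W^\top c$ for some $c$ with $\|c\|\le r^2/\eta$. Rounding $c$ to the net shows that
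\begin{equation}\label{eq:rep}
\text{every }\delta\in K\text{ has }c\in\mathcal C\text{ with }\|\delta_c\|\le r+\eta\text{ and }\|W(\delta-\delta_c)\|\le2\eta .
\end{equation}

\emph{Step 2: evaluating the candidates.} Draw $y_1,\dots,y_N\sim\gamma$, and query $f$ there to get bits $a_j$. Apply Lemma~\ref{lem:proj} to each $f_{z_t}$ at each $y_j$. This gives vectors $Y_j\in\rr^T$ with $\E\|Y_j-Wy_j\|^2\le2\rho^4$. Let $\Sigma=WW^\top$ and $\hat\Sigma=N^{-1}\sum_jY_jY_j^\top$. Since $\E\|Wy_j\|^4\le1$, we have $\E\|\hat\Sigma-\Sigma\|_F\le N^{-1/2}+C\rho^2$. Choose $N$, and then $1/\rho$, to be large enough powers of $\Gamma$. By Markov's inequality, with probability at least $0.98$,
\[
\|\hat\Sigma-\Sigma\|_F\le\eta^4/r^4,\qquad\max_j\|Y_j-Wy_j\|\le\eta^2/r^2 .
\]
For every $c\in\mathcal C$ we then know $\|\delta_c\|=(c^\top\Sigma c)^{1/2}$ and $W\delta_c=\Sigma c$ within $\eta$. We also know
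\[
\log L_{\delta_c}(y_j)=\ip c{Wy_j}-\tfrac12c^\top\Sigma c
\]
within $2\eta\le\eps/10$.

If $\|\delta_c\|\le2r$, the variables $a_jL_{\delta_c}(y_j)$ have mean $g(\delta_c)$ and variance at most $e^{4r^2}$. For $N$ a large enough power of $\Gamma$, with probability $0.99$ their median of means is within $\eps/4$ of $g(\delta_c)$ for all such $c$. The terms are nonnegative, so using the approximate weights changes this estimate by a factor between $e^{-\eps/10}$ and $e^{\eps/10}$. We obtain numbers $\hat g_c$ with $|\hat g_c-g(\delta_c)|\le\eps/2$ whenever $\|\delta_c\|\le2r$. This step uses $\Gamma^C$ non-adaptive queries.

\emph{Step 3: the image of $K$.} For $e\in\mathcal E$ we have $\sum_t|e_t|/\sqrt T\le1$. Hence
\[
f^e=\frac12+\sum_t\frac{e_t}{\sqrt T}\Big(f_{z_t}-\frac12\Big)
\]
is a classifier, and its smoothed gradient at $0$ is $W^\top e$. To query $f^e$, choose $t$ with probability $|e_t|/\sqrt T$, query $f_{z_t}$, and flip the bit if $e_t<0$. With the remaining probability return a fair coin. Run the estimator on $f^e$ a total of $O(\log|\mathcal E|)$ times and let $\hat h_e$ be the median. With probability $0.99$, every $\hat h_e$ is adequate for $W^\top e$.

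If the estimator makes $n$ queries, this step costs $2^{\Gamma^C}n$ queries. If it is non-adaptive, each run can be shared among all $e$: we query all $T$ classifiers $f_{z_t}$ at each of its points, and form the answers of every $f^e$ from these bits. The cost is then $\Gamma^Cn$.

\emph{Step 4: the output.} Accept $c\in\mathcal C$ if
\[
(c^\top\hat\Sigma c)^{1/2}\le r+2\eta\qquad\text{and}\qquad\ip e{\hat\Sigma c}-\hat h_e\le4\eta\ \text{ for all }e\in\mathcal E .
\]
Let $\hat v$ be the least $\hat g_c$ over accepted $c$. The events in Steps 1--3 all hold with probability more than $2/3$. Assume that they do.

Every $c$ as in \eqref{eq:rep} is accepted. Applying this to a minimizer of $g$ on $K$ and using \eqref{eq:close}, we get $\hat v\le v_K(f)+\eps$.

Conversely, let $c$ be accepted. Then $\|\delta_c\|\le2r$. The function $e\mapsto\ip e{W\delta_c}-h_{K^+}(W^\top e)$ is $2r$-Lipschitz and is at most $6\eta$ on $\mathcal E$. So it is at most $7\eta$ on the unit ball. Its maximum there is the distance from $W\delta_c$ to the convex set $WK^+$. Thus some $\delta\in K^+\subset2rB_2$ has $\|W(\delta-\delta_c)\|\le7\eta$. Since $g$ is $\frac12$-Lipschitz, $g(\delta)\ge v_K(f)-\eps/4$. Hence $\hat g_c\ge v_K(f)-\eps/4-\eps/8-\eps/2\ge v_K(f)-\eps$.

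\emph{The converse reduction.} Let $\rho=(\eps/2r^3)^{1/2}$ and $f'=\frac12+\frac12(U_{-\rho}f-U_\rho f)$. A query to $f'$ costs one query to $f$, and $g_{f'}(\delta)=\frac12+\frac12(g(-\rho\delta)-g(\rho\delta))$. Taylor's theorem and the bound on third derivatives give
\[
\big|v_K(f')-\tfrac12+\rho\,h_K(\nabla g(0))\big|\le\rho^3r^3=\rho\eps/2 .
\]
So an estimate of $v_K(f')$ within $\rho\eps/2=(\eps/2r)^{3/2}$ gives $h_K(\nabla g(0))$ within $\eps$.
\end{proof}

\subsection{Optimal Certification for Symmetric Threat Models}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Let $\theta=(\eta/10r)^2$, with $\eta$ as in Theorem~\ref{thm:red}. Run the algorithm of Theorem~\ref{thm:profile} with parameters $\theta$ and $k/\theta^2$. This costs $\Gamma^Ck/\log k$ queries. Suppose that the run succeeds. We claim that
\[
\hat h=h_K(\hat w)+\tfrac\eps4\|\hat w\|
\]
is adequate for $w$, for every symmetric $K$ with $\kappa(K,\eps/4)\le k$.

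By \eqref{eq:good}, there is $w'$ with $\|w'-\pi w\|\le\theta$ and $\|\hat w-w'\|_\infty\le\theta k^{-1/2}$. Let $u$ be the shorter and $v$ the longer of $\hat w$ and $w'$. Both have norm at most $1$, so $\Delta=\|v\|^2-\|u\|^2\le4\theta$. The points $v_s=v+s(u-v)$ satisfy
\[
\|v_s\|^2-\|u\|^2=(1-s)\big(\Delta-s\|u-v\|^2\big).
\]
Take $s=\min(1,\Delta/\|u-v\|^2)$, or $s=0$ if $u=v$. Then
\[
\|v_s\|=\|u\|,\qquad\|v_s-v\|\le\sqrt\Delta\le2\sqrt\theta,\qquad\|v_s-u\|_\infty\le\theta k^{-1/2}.
\]
If $\|u\|\ge\theta$, the definition of $\kappa$ applies to $u/\|u\|$ and $v_s/\|u\|$, and gives $|h_K(u)-h_K(v_s)|\le\frac\eps4\|u\|$. Otherwise this difference is at most $2r\theta$. Since $h_K$ is $r$-Lipschitz and $h_K(\pi w)=h_K(w)$,
\[
|h_K(\hat w)-h_K(w)|\le\tfrac\eps4\|\hat w\|+5r\sqrt\theta=\tfrac\eps4\|\hat w\|+\eta/2 .
\]
Together with $\|\hat w\|\le\|w\|+\eta$, this proves \eqref{eq:adeq}.

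Now use this non-adaptive estimator in the proof of Theorem~\ref{thm:red}. In Step 3, with probability $0.99$, for every $e$ a majority of the runs satisfy \eqref{eq:good}. This event, the events of Steps 1 and 2, and the queries do not depend on $K$. So the conclusion holds for all these $K$ simultaneously. Each query is either some $y_j$, or is $(z_t+y)/\sqrt2$ with $y\sim\gamma$ independent of $z_t$. Hence it has law $\gamma$.

\emph{Lower bound.} The constant classifiers show that $\Q\ge1$, so assume that $k=\kappa(K,10\eps)-1\ge2$. There are unit vectors with $\|w^0-w^1\|_\infty\le k^{-1/2}$ and $h_K(w^0)>h_K(w^1)+10\eps$. Apply Theorem~\ref{thm:lower} with $b=h_K(w^0)$ and $\theta=\eps/2$. By symmetry, the minimum of $\Phi(b-\ip{\pi w^j}\delta)$ over $K$ is $\Phi(b-h_K(w^j))$. Hence each of
\[
v_K(f^0)\le\tfrac12+\tfrac\eps2,\qquad v_K(f^1)\ge\Phi(10\eps)-\tfrac\eps2\ge\tfrac12+\tfrac{10\eps}3-\tfrac\eps2
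\]
holds with probability at least $0.98$. These bounds are more than $2\eps$ apart. An $\eps$-tight certifier therefore distinguishes $f^0$ from $f^1$ with advantage at least $2\cdot0.98\cdot\frac23-1>0.3$. By Theorem~\ref{thm:lower}(b), it makes at least $\Gamma^{-C}k/\log k$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
A symmetric convex set is closed under setting coordinates to zero.

\emph{Upper bound.} Let $s=\spa(K,\eps/2)$. The $s$-sparse points of $K$ contain an $(\eps/2)$-net of themselves of size at most $\binom ds(5r/\eps)^s$. This is an $\eps$-net of $K$, so the minimum of $g$ on it is within $\eps/2$ of $v_K(f)$. The median of means estimates $g(\delta)=\E[fL_\delta]$ within $\eps/2$ at all its points from $\Gamma^C\Xi(s)$ samples.

\emph{Lower bound.} We use the second moment method, as in sparse detection \cite{br}. Let $\theta=6\sqrt\eps<1$ and $s=\spa(K,\theta)$. We may assume $s\ge1$. Some point of $K$ still has norm greater than $\theta$ after its $s-1$ largest entries are set to zero. Normalizing what remains gives a unit vector $u$ with
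\[
\theta u\in K,\qquad M:=\|u\|_\infty\le r/(\theta\sqrt s).
\]
For a uniformly random signed permutation $\pi$, let
\[
F_\pi(y)=\tfrac12+\tfrac14\big(\cos\ip{\pi u}y-e^{-1/2}\big).
\]
Its smoothing at $\theta\pi u$ equals $\frac12-\frac14e^{-1/2}(1-\cos\theta)\le\frac12-\theta^2/16=\frac12-\frac94\eps$. So an $\eps$-tight certifier distinguishes $F_\pi$ from the constant classifier $1/2$ with advantage at least $1/4$. By Lemma~\ref{lem:hard}, this holds even if it is only required to work on hard-label classifiers.

Consider the likelihood ratios of one labelled sample under $F_\pi$ and $F_{\pi'}$, relative to the constant classifier. With $\varrho=\ip{\pi u}{\pi'u}$, their inner product is $1+(\cosh\varrho-1)/(4e)\le e^{\varrho^2}$. So the $\chi^2$ divergence for $n$ samples is at most $\E e^{n\varrho^2}-1$, where $\pi,\pi'$ are independent.

Let $q=1/(dM^2)\in(0,1]$ and $\ell=\log(e/q)$. For all real $a$,
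\[
\log\big(1+q(\cosh a-1)\big)\le2a^2/\ell .
\]
Indeed, if $|a|\ge\ell/2$, the left side is at most $|a|$. Otherwise it is at most $qa^2e^{\ell/2}=a^2e^{1-\ell/2}$, and $\ell e^{1-\ell/2}\le2$. Now let $J$ be uniform on $\{1,\dots,d\}$. Averaging over signs, and then using negative association and the monotonicity of $(\cosh x-1)/x^2$ in $|x|$, we get
\[
\E e^{\lambda\varrho}\le\prod_i\E\cosh(\lambda u_iu_J)\le\prod_i\big(1+q(\cosh(\lambda u_iM)-1)\big)\le e^{2\lambda^2M^2/\ell}.
\]
Averaging over $\lambda\sim\mathcal N(0,2n)$ gives $\E e^{n\varrho^2}\le(1-8nM^2/\ell)^{-1/2}$. If $n\le\ell/(100M^2)$, the total variation distance is therefore below $0.11$. Hence $100n>t\log(ed/t)$ for $t=M^{-2}$. This function of $t$ increases on $(0,d]$, and $\theta^2s/r^2\le t\le d$. The bound follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
Let $1/p+1/q=1$. Let $u^{(j)}$ be the unit vector whose first $j$ entries equal $j^{-1/2}$. For $j\le j'$ we have $\|u^{(j)}-u^{(j')}\|_\infty\le j^{-1/2}$. Also, if $ru^{(j)}\in K$, then $\spa(K,6\sqrt\eps)\ge(1-36\eps)j\ge j/10$.

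For $p<2$ we have $h_{K_p}=r\|\cdot\|_q$. Unit vectors satisfy $\|u-v\|_q\le2\|u-v\|_\infty^{1-2/q}$, so $\kappa=O(1)$. Removing the $s$ largest entries of a point of $K_p$ leaves Euclidean norm at most $rs^{1/2-1/p}$. So the sparsity is between $1$ and $O(1)$.

For $p=2$ we have $\kappa=2$. For all $p\ge2$ we have $ru^{(d)}\in K_p$, so the sparsity is $\Theta(d)$.

For $p>2$ we have $h_{K_p}(u^{(j)})=r(j/d)^{1/2-1/p}$. For some $j=\Omega(d)$ this is at most $r/2$, while for $j=d$ it is $r$. As $10\eps<r/2$, we get $\kappa=\Theta(d)$.

For $K^{(m)}$ the support function is $rm^{-1/2}\sum_{i\le m}w_i^*$. It is $r\sqrt m$-Lipschitz in $\ell_\infty$, so $\kappa=O(m)$. Comparing $u^{(m)}$ with $u^{(\lfloor m/4\rfloor)}$ for $m\ge8$ gives $\kappa=\Omega(m)$. Removing the $s$ largest entries of a point leaves squared norm at most $r^2m/s$, and $ru^{(m)}\in K^{(m)}$. So the sparsity is $\Theta(m)$.

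Now apply Theorems~\ref{thm:main} and~\ref{thm:iid}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Put $D=d^{1/p-1/2}$, and define $\beta$ by $\beta^{1/2-1/p}=1/(4L)$. Apply Theorem~\ref{thm:lower} with $k=\lfloor\beta d\rfloor$, $w^0=u^{(d)}$, $w^1=u^{(k)}$, $b=1$, $r=2L$, and $\theta$ small in terms of $L$.

On event (a) for $f^0$, the point $(1+\frac1{3L})\pi w^0$ has $g<1/2$. Hence $R_p(f^0)\le(1+\frac1{3L})D$. On event (a) for $f^1$, every $\delta$ with $\|\delta\|_p\le2LD$ lies in $rB_2$ and has $\ip{\pi w^1}\delta\le1/2$. Hence $R_p(f^1)\ge2LD$. On this event we also have $|g(0)-\Phi(1)|\le\theta$, so $R^0_p(f^1)=(1+O(\theta))D$.

By soundness, $\hat R\le(1+\frac1{3L})D$ with probability at least $0.88$ on $f^0$. By (b), this has probability at least $0.87$ on $f^1$. So it has probability at least $0.85$ on some realization of $f^1$ that satisfies (a). This realization has the required properties.
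\end{proof}

\section{Proofs for Optimal Estimation of First-Order Information}
\label{app:est}

\subsection{The Estimator}

For a vector $u$ define $\Lambda_u(t)=\sum_i(1-\cos tu_i)$.

\begin{Lemma}\label{lem:cos}
Let $F:\{\pm1\}^d\to[-1,1]$ and $u_i=\E[F(x)x_i]$, with $x$ uniform. Suppose a query at $x$ returns an independent sign with mean $F(x)$. From $n\ge2$ non-adaptive queries, each uniformly distributed, one can compute a function $\hat\Lambda$ such that
\[
\E|\hat\Lambda(t)-\Lambda_u(t)|\le Ct^2n^{-1/8}\qquad\text{for all }0<t\le\tfrac12\sqrt{n\log n}.
\]
\end{Lemma}
\begin{proof}
\emph{Hashing.} Let $m=\lceil n^{3/2}\rceil$. Choose independent uniform buckets $H(i)\in\{1,\dots,m\}$ and signs $\sigma_i$. For $z\in\{\pm1\}^m$ let $F'(z)=F((\sigma_iz_{H(i)})_i)$, and let $v_b=\E_z[F'(z)z_b]$. Bessel's inequality gives $\|u\|,\|v\|\le1$.

Expand $F=\sum_S\hat F(S)\prod_{i\in S}x_i$. Then $v_b$ is the sum of $\hat F(S)\prod_{i\in S}\sigma_i$ over the sets $S$ that meet bucket $b$, and no other bucket, an odd number of times. The singletons contribute $v_b^0=\sum_{H(i)=b}\sigma_iu_i$.

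A set with $|S|\ge3$ has exactly one odd bucket with probability at most $3/m$. To see this, place its elements one at a time. Before the last one is placed, there must be no odd bucket or exactly two. The first case has probability at most $1/m$. In the second, the last element must land in one of the two. By orthonormality of the products $\prod_{i\in S}\sigma_i$, it follows that $\E\|v-v^0\|^2\le3/m$. Also $\E\|v^0\|^2\le1$. Since $|\cos a-\cos a'|\le\frac12|a^2-a'^2|$, Cauchy--Schwarz gives
\begin{equation}\label{eq:h1}
\E|\Lambda_v(t)-\Lambda_{v^0}(t)|\le t^2\sqrt{3/m}.
\end{equation}

Let $\phi(a)=1-\cos ta$. Then $\phi(a+a')=\phi(a)+\phi(a')-\phi(a)\phi(a')+\sin ta\sin ta'$. Let $S_i$ be the sum of $\sigma_ju_j$ over $j<i$ with $H(j)=H(i)$, so that $\E S_i^2\le1/m$. Adding the coordinates one at a time,
\[
\Lambda_{v^0}(t)-\Lambda_u(t)=\sum_i\sigma_i\sin(tu_i)\sin(tS_i)-\sum_i\phi(u_i)\phi(S_i).
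\]
The terms of the first sum are orthogonal, so its second moment is at most $t^4/m$. Hence
\begin{equation}\label{eq:h2}
\E|\Lambda_{v^0}(t)-\Lambda_u(t)|\le t^2/\sqrt m+t^4/(4m).
\end{equation}

\emph{Sampling.} Condition on $H$ and $\sigma$. Query $F'$ at independent uniform points $z_1,\dots,z_n$, with answers $a_l\in\{\pm1\}$, and let $\xi_{lb}=a_lz_{lb}$. Then $\E\xi_{lb}=v_b$ and $\E\xi_{lb}\xi_{lb'}=\mathbf 1_{b=b'}$. With $\alpha=t/n$, define
\[
\hat\Lambda(t)=\sum_{b=1}^m\Big(1-\operatorname{Re}\prod_{l=1}^n(1+\mathrm i\alpha\xi_{lb})\Big).
\]
The product has mean $(1+\mathrm i\alpha v_b)^n$. This differs from $e^{\mathrm itv_b}$ by at most $\frac n2\alpha^2v_b^2(1+\alpha^2)^{n/2}$. So the bias relative to $\Lambda_v(t)$ is at most $t^2e^{t^2/2n}/(2n)$.

Let $X_b^{(l)}$ be the product with the $l$-th factor omitted. Omitting the $l$-th sample changes $\hat\Lambda(t)$ by $\pm\alpha\sum_b\xi_{lb}\operatorname{Im}X_b^{(l)}$. Moreover,
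\[
\operatorname{Im}X_b^{(l)}=(1+\alpha^2)^{(n-1)/2}\sin\Big(\arctan(\alpha)\sum_{j\ne l}\xi_{jb}\Big),
\]
so $\E(\operatorname{Im}X_b^{(l)})^2\le e^{t^2/n}\alpha^2(n+n^2v_b^2)$. The Efron--Stein inequality gives
\[
\operatorname{Var}\hat\Lambda(t)\le n\alpha^4e^{t^2/n}(mn+n^2)=t^4e^{t^2/n}\Big(\frac m{n^2}+\frac1n\Big).
\]
In the stated range, $e^{t^2/2n}\le n^{1/8}$ and $t^2/m\le n^{-1/2}\log n$. So the bias, the standard deviation, \eqref{eq:h1} and \eqref{eq:h2} are all at most $Ct^2n^{-1/8}$.
\end{proof}

\begin{Lemma}\label{lem:step}
For $A\ge2$ there is a signed measure $\omega$ on $(0,2A]$ with $\int t^2\,d|\omega|\le CA^2$ such that $\chi(x)=\int(1-\cos tx)\,d\omega(t)$ satisfies
\[
\int_0^\infty|\chi(x)-\mathbf 1_{x>1}|\,x^{-3}\,dx\le C/A .
\]
\end{Lemma}
\begin{proof}
Let $\psi_A(x)=A\psi(Ax)$, and define
\[
B(x)=(\mathbf 1_{[-1,1]}*\psi_A)(x)=\frac2\pi\int_0^{2A}\frac{\sin t}t\,\hat\psi(t/A)\cos tx\,dt .
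\]
Put $\chi(x)=B(0)-B(x)+B''(0)(1-\cos x)$. Since $\psi$ is a Schwartz function with integral $1$, the function $B-1$ and its first four derivatives are $O(1/A)$ on $[-\frac12,\frac12]$. Thus $\chi$ has the required form, with $\int t^2d|\omega|\le CA^2$.

The function $\chi$ is even and $\chi(0)=\chi''(0)=0$. So $|\chi(x)|\le Cx^4/A$ for $|x|\le1/2$. For $x\ge1/2$ we have $|\chi(x)-\mathbf 1_{x>1}|\le C/A+|B(x)-\mathbf 1_{[-1,1]}(x)|$. Finally, $\|B-\mathbf 1_{[-1,1]}\|_{L^1}\le\int2|y||\psi_A(y)|\,dy\le C/A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
\emph{Passing to the cube.} Let $\rho=\theta/2$, and define
\[
F(x)=\E_{y\sim\gamma}\big[\,U_\rho(2f-1)(y)\ \big|\ \operatorname{sign}y_i=x_i\text{ for all }i\,\big].
\]
A query to $F$ costs one query to $f$. If $x$ is uniform, that query has law $\gamma$. Let $u_i=\E[F(x)x_i]$, so that $\|u\|\le1$. The function $U_\rho(2f-1)$ is the sum of a constant, $2\rho\ip wy$, and a remainder of $L^2$ norm at most $\rho^2$. The functions $\operatorname{sign}y_i$ are orthonormal. By Bessel's inequality,
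\begin{equation}\label{eq:cube}
\|u-\lambda w\|\le\rho^2,\qquad\text{where }\lambda=2\rho\sqrt{2/\pi}\ge\rho .
\end{equation}

\emph{Estimating the counting function.} Put $k_1=k/\rho^2$ and $\tau=k_1^{-1/2}$. For $A\ge2$ to be chosen, let $n=\lceil A^{24}k_1/\log k_1\rceil$. Then $n\ge A^{24}\sqrt{k_1}$, and consequently
\[
n\log n\ge16A^2k_1,\qquad n^{-1/8}\log k_1\le CA^{-3}.
\]
Take $\hat\Lambda$ from Lemma~\ref{lem:cos} and $\omega,\chi$ from Lemma~\ref{lem:step}. For $\tau\le s\le1$ define
\[
\hat N(s)=\int\hat\Lambda(t/s)\,d\omega(t).
\]
All frequencies here are at most $2A\sqrt{k_1}\le\frac12\sqrt{n\log n}$. Hence
\[
\E\Big|\hat N(s)-\sum_i\chi(u_i/s)\Big|\le CA^2n^{-1/8}s^{-2}.
\]
The substitution $x=|u_i|/s$ in Lemma~\ref{lem:step} gives $\int_0^\infty|\chi(u_i/s)-\mathbf 1_{|u_i|>s}|\,s\,ds\le Cu_i^2/A$. Summing over $i$,
\[
\E\int_\tau^1|\hat N(s)-N_u(s)|\,s\,ds\le C/A+CA^2n^{-1/8}\log k_1\le C/A .
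\]
Next, $|2\Lambda_u(t)/t^2-\|u\|^2|\le t^2$. So $\hat\nu=2A^2\hat\Lambda(1/A)$ satisfies $\E|\hat\nu-\|u\|^2|\le C/A$.

\emph{The output.} Let $\hat u$ minimize, over $v\in B_2$, the continuous function
\[
J(v)=\big|\hat\nu-\|v\|^2\big|+\int_\tau^1|\hat N(s)-N_v(s)|\,s\,ds .
\]
By Markov's inequality, $J(\hat u)\le J(u)\le C/A$ with probability at least $2/3$. Let $A$ be a large enough constant multiple of $\rho^{-4}$. The triangle inequality and \eqref{eq:sort} then give
\[
\big|\|\hat u\|-\|u\|\big|\le\rho^2,\qquad\|\hat u^*\vee\tau-u^*\vee\tau\|\le\rho^2 .
\]
The entries of $u^*\vee\tau-u^*$ and of $\hat u^*\vee\tau-\hat u^*$ lie in $[0,\tau]$. So $\hat u^*-u^*\in\rho^2B_2+\tau B_\infty$. Output $\hat w=\hat u^*/\lambda$. If $\pi u=u^*$, then \eqref{eq:good} follows from \eqref{eq:cube}. Finally, $n\le\theta^{-C}k/\log k$.
\end{proof}

\subsection{The Lower Bound}

We first perturb the empirical distributions of the entries of $w^0$ and $w^1$ so that their Fourier transforms agree near the origin.

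\begin{Lemma}\label{lem:prior}
Let $0<\zeta\le1/2$ and $k\ge\zeta^{-4}$. Let $w^0,w^1$ be unit vectors with $\|w^0-w^1\|_\infty\le k^{-1/2}$. There are random vectors $X^0,X^1\in\rr^d$, each with independent coordinates, such that:
\begin{enumerate}
\item[(i)] $\E\min_\pi\|X^j-\pi w^j\|^2\le C\zeta$ for $j=0,1$, where $\pi$ ranges over signed permutations.
\item[(ii)] If $Z\sim\mathcal N(0,s^2)$ is independent of them and $s^2\ge C\log k/(\zeta^2k)$, then $\sum_i\TV(X_i^0+Z,X_i^1+Z)\le0.01$.
\end{enumerate}
\end{Lemma}
\begin{proof}
\emph{Large entries.} Let $I=\{i:|w_i^0|\le\zeta\}$. On $I$, the entries of both vectors are at most $2\zeta$ in absolute value. At most $\zeta^{-2}$ indices lie outside $I$. So the restrictions of $w^0$ and $w^1$ to these indices are within distance $\zeta^{-1}k^{-1/2}\le\zeta$. It follows that
\[
\Delta=\sum_{i\in I}\big((w_i^0)^2-(w_i^1)^2\big)\quad\text{satisfies}\quad|\Delta|\le2\zeta .
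\]
Set $X_i^0=X_i^1=w_i^0$ for $i\notin I$. Let $D=|I|$ and $a=\zeta\sqrt k$. If $D\le a^2$, then $\|w^0-w^1\|^2\le2\zeta^2$, and we can take $X^0=X^1=w^0$. So assume $D>a^2$.

\emph{Construction.} Let $u^j=aw^j$, so that $\|u^0-u^1\|_\infty\le\zeta$. Let $\mu_j$ be the measure that puts mass $1/2$ at each of $u^j_i$ and $-u_i^j$, for every $i\in I$. Let $\mu=\mu_0-\mu_1$. For a function $\phi$ on $\rr$, write
\[
\phi^{[u]}(x)=\tfrac12\big(\phi(x+u)+\phi(x-u)\big),\qquad\|\phi\|_*=\int(1+x^2)|\phi(x)|\,dx .
\]
Put $R_u=\psi^{[u]}-\frac{u^2}2\psi''$. Then
\[
\partial_uR_u(x)=\tfrac12\big(\psi'(x+u)-\psi'(x-u)\big)-u\psi''(x).
\]
We have $\|\partial_uR_u\|_*\le Cu^2$. This follows from Taylor's theorem for $|u|\le1$, and from the triangle inequality for $|u|\ge1$. The function
\[
\lambda:=\mu*\psi=\sum_{i\in I}\big(R_{u_i^0}-R_{u_i^1}\big)+\tfrac12a^2\Delta\,\psi''
\]
therefore satisfies
\begin{equation}\label{eq:lam}
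\|\lambda\|_*\le C\sum_{i\in I}|u_i^0-u_i^1|\big((u_i^0)^2+(u_i^1)^2\big)+Ca^2|\Delta|\le C\zeta a^2 .
\end{equation}
Since $\int\lambda=0$, its positive and negative parts $\lambda_+,\lambda_-$ have the same mass $\ell\le C\zeta a^2\le C\zeta D$. Define probability measures
\[
\nu_0=\frac{\mu_0+\lambda_-}{D+\ell},\qquad\nu_1=\frac{\mu_1+\lambda_+}{D+\ell},\qquad\text{so that}\qquad\nu_0-\nu_1=\frac{\mu-\mu*\psi}{D+\ell}.
\]
For $i\in I$, let the variables $aX_i^j$ be independent with law $\nu_j$.

\emph{Proof of (i).} Let $Y\in\rr^I$ have independent coordinates with $aY_i\sim\mu_j/D$. We obtain $X^j_I$ from $Y$ by replacing each coordinate, with probability $\ell/(D+\ell)$, by $1/a$ times a draw from $\lambda_\mp/\ell$. By \eqref{eq:lam},
\[
\E\|X_I^j-Y\|^2\le2\ell/D+2a^{-2}\|\lambda\|_*\le C\zeta .
\]
The count $N_Y(t)$ is binomial with mean $N_{w_I^j}(t)\le t^{-2}$, so its standard deviation is at most $1/t$. It vanishes for $t\ge2\zeta$. By \eqref{eq:sort} with $\tau=0$,
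\[
\E\|Y^*-(w_I^j)^*\|^2\le\int_0^{2\zeta}t^{-1}\cdot2t\,dt=4\zeta .
\]
The coordinates outside $I$ contribute at most $\zeta^2$. This proves (i).

\emph{Proof of (ii).} Let $S=as$, so that $S^2\ge C\log k\ge1$. Let $\varphi_S$ be the density of $\mathcal N(0,S^2)$, and let $\phi=\varphi_S-\psi*\varphi_S$. The sum in (ii) is at most $\|\mu*\phi\|_{L^1}$. Taylor's theorem gives $\|\phi^{[u]}-\phi\|_{L^1}\le\frac{u^2}2\|\phi''\|_{L^1}$. Since $\mu_0$ and $\mu_1$ have equal mass,
\[
\|\mu*\phi\|_{L^1}\le\sum_{i\in I}\tfrac12\big((u_i^0)^2+(u_i^1)^2\big)\|\phi''\|_{L^1}\le k\,\|\phi''\|_{L^1}.
\]
The Fourier transform of $\phi''$ is $E(t)=-t^2(1-\hat\psi(t))e^{-S^2t^2/2}$, which vanishes on $[-1,1]$. For $|t|\ge1$ and $S\ge1$, both $|E(t)|$ and $|E'(t)|$ are at most
\[
CS^2|t|^3e^{-S^2t^2/2}\le Ce^{-S^2/4}e^{-t^2/8}.
\]
By Cauchy--Schwarz and Plancherel, $\|\phi''\|_{L^1}\le C(\|E\|_{L^2}+\|E'\|_{L^2})\le Ce^{-S^2/4}$. The sum is thus at most $Cke^{-S^2/4}$. This is at most $0.01$ if the constant in (ii) is large enough.
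\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\zeta=(\theta e^{-r^2})^{C_0}$ for a large absolute constant $C_0$. We prove (b) for algorithms with $n\le\zeta^6k/(C_1\log k)$ queries, where $C_1\ge1$ is the constant in Lemma~\ref{lem:prior}(ii). If $k<\zeta^{-4}$, then $n=0$ and (b) is trivial, so we take $X^j=w^j$. Otherwise we take $X^j$ from Lemma~\ref{lem:prior}.

Let $\clip(y)$ truncate each coordinate of $y$ to $[-1/\zeta,1/\zeta]$. For $X\in\rr^d$, let $F_X$ be the classifier that answers a query at $y$ with
\[
\mathbf 1\big[\ip X{\clip(y)}+\zeta\xi\le b\big],
\]
where $\xi\sim\mathcal N(0,1)$ is fresh for each query. Let $f^j$ be the hard-label version of $F_{X^j}$ given by Lemma~\ref{lem:hard} with accuracy $\theta/2$.

\emph{Proof of (a).} By Markov's inequality, with probability $0.99$ there is $\pi$ with $\|X^j-\pi w^j\|^2\le C\zeta$. Fix such $X=X^j$ and put $w=\pi w^j$. For $y\sim\gamma$, the variable
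\[
\ip X{\clip(y)}+\zeta\xi-\ip wy=\ip{X-w}{\clip(y)}+\ip w{\clip(y)-y}+\zeta\xi
\]
has second moment at most $C\zeta$. Here we use that the coordinates are independent and centered, and that $\E(\clip(y)_i-y_i)^2\le\zeta^2\E y_i^4$. So this variable exceeds $\zeta^{1/3}$ in absolute value with probability at most $C\zeta^{1/3}$. Also $\Pr[|\ip wy-b|\le\zeta^{1/3}]\le\zeta^{1/3}$. Hence
\[
\E_\gamma\big|F_X-\mathbf 1_{\ip wy\le b}\big|\le C\zeta^{1/3}.
\]
The smoothing of this halfspace is $\Phi(b-\ip w\delta)$. By \eqref{eq:stab}, it differs from $g_{F_X}$ on $rB_2$ by at most $Ce^{r^2/2}\zeta^{1/6}\le\theta/2$. Together with Lemma~\ref{lem:hard}, this proves (a).

\emph{Proof of (b).} By Lemma~\ref{lem:hard}, it suffices to treat $n\ge1$ adaptive queries to $F_{X^j}$. Change the law of $X$ from that of $X^0$ to that of $X^1$ one coordinate at a time. At the step that changes coordinate $i$, condition on all the other coordinates.

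We claim that the whole interaction can then be simulated from $n$ independent observations $O_l\sim\mathcal N(X_i,\zeta^4)$. Suppose the $l$-th query has $\clip(y)_i=c$, so that $|c|\le1/\zeta$. Adding independent $\mathcal N(0,\zeta^2-c^2\zeta^4)$ noise to $cO_l$ gives a fresh sample of $cX_i+\zeta\xi$. This sample and the other coordinates determine the answer, which proves the claim.

The mean of the $O_l$ is a sufficient statistic for $X_i$. It has the form $X_i+Z$ with $Z\sim\mathcal N(0,\zeta^4/n)$. So this step changes the law of the output by at most $\TV(X_i^0+Z,X_i^1+Z)$. Since $\zeta^4/n\ge C_1\log k/(\zeta^2k)$, Lemma~\ref{lem:prior}(ii) bounds the total change by $0.01$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:l1}]
Apply Theorem~\ref{thm:profile} with accuracy $\theta/2$ and $k=4d/\theta^2$. Then $\|\hat w-\pi w\|\le\theta$, so $\|\hat w\|_1$ is within $\theta\sqrt d$ of $\|w\|_1$.

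For the lower bound, take $r=1$, $\eps=1/40$ and $K=d^{-1/2}B_\infty$, so that $h_K=\|\cdot\|_1/\sqrt d$. Corollary~\ref{cor:table} gives $\Q(K,\eps)=\Omega(d/\log d)$. Theorem~\ref{thm:red} then gives $\G(K,\theta)=\Omega(d/\log d)$ for all $\theta\le\eta$.
\end{proof}

\end{document}
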